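# Optimal recycling weights for adaptive multiple importance sampling with scrambled nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive multiple importance sampling (AMIS) recycles its samples with the balance heuristic, which gives stage $t$ a share proportional to its sampling intensity $\rho_t=N_tq_t$. That rule was designed for independent samples. We ask what should replace it when every stage uses a scrambled net, and show that the share should be proportional to $\rho_t+\rho_t^3$. Under smoothness and moment conditions, no other weight functions improve the mean square worst-case error by more than a polylogarithmic factor, whatever the number and sizes of the stages. The upper bound holds under arbitrary adaptation. For modified AMIS with $T$ stages of $N$ points, it gives an error of order $T^{-1/2}N^{-3/2}$ in probability, up to logarithms, from any starting value, provided the limiting proposal is wide enough. In contrast, every power heuristic can lose a power of the sample size, and we find its exact convergence exponent in Gaussian problems. One narrow initial proposal can bring the balance heuristic from order $3/2$ arbitrarily close to order $1$.

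**Key words.** multiple importance sampling, adaptive algorithms, scrambled nets, balance heuristic, power heuristic

## 1. Introduction

Importance sampling estimates an integral by reweighting samples from a proposal density. When $N_t$ samples come from each of several proposals $q_t$, one must also decide how to share the integrand among them. The balance heuristic of Veach and Guibas [19] gives proposal $t$ a share proportional to $\rho_t(x)=N_tq_t(x)$. For independent samples, they proved that no other choice is much better. They also introduced the power heuristics, with shares proportional to $\rho_t^\beta$. Owen and Zhou [16] developed the balance heuristic into a safeguard against poor proposals.

AMIS, due to Cornuet et al. [2], learns the proposals sequentially and recycles all stages with the balance heuristic. Marin et al. [11] proved the consistency of a modified version, MAMIS, which recycles only at the end.

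Randomized quasi-Monte Carlo (RQMC) points can make these methods more accurate. Scrambled nets integrate smooth functions with root mean square error (RMSE) $O(N^{-3/2+\epsilon})$ [14], and Ouyang et al. [12] obtained this rate for importance sampling with one heavy-tailed proposal. Rates up to first order are known for other single proposals [6] and with self-normalization [4]. Chen, Du, Wang and He [1] combined RQMC with MAMIS. They gave the RMSE bound $O(\bar N_T^{-1+\epsilon})$, where $\bar N_T$ is the average stage size, and observed order $3/2$ in one experiment.

The algorithm of [1] changes the points and keeps the weights, although the argument for those weights assumes independence. This raises the question studied here: *which recycling weights are optimal for scrambled nets?*

Several works come close to it. Grittmann et al. [5] observed that the balance and power heuristics ignore stratification, and corrected them with estimated variances. Kondapaneni et al. [9] found the optimal weights for independent samples and a given integrand. Ho et al. [8] optimized RQMC sample sizes for a given decomposition of the integral. Weights that are constant on each stage were used by Hickernell et al. [7] to preserve higher-order convergence, and by Portier and Delyon [17] to forget poor early stages. We know of no earlier optimality theorem for the weight functions under RQMC sampling.

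We make three contributions. First, we bound the variance of a scrambled net from above and below in terms of its local intensity, and deduce that shares proportional to $\rho_t+\rho_t^3$ are optimal up to logarithms. Second, we prove the upper bound for arbitrarily adapted proposals. This gives MAMIS rates up to order $3/2$, with explicit dependence on the number of stages. Third, we determine the exact exponents of the power heuristics in Gaussian problems, and show that none of these heuristics is uniformly near-optimal.

Section 2 introduces the estimators and the local variance bounds, which are proved in the appendix. Section 3 proves the optimality result. Section 4 treats the power heuristics, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Recycling rules and MAMIS

Let $\pi$ be a probability density on $\mathbb R^d$ and put $\Pi(\psi)=\int\pi\psi$. We write $\varphi$ for the standard normal density in any dimension, and $\Phi$ for the normal distribution function, applied componentwise. For $\theta\in\Theta$, the proposal $q(\cdot,\theta)$ is the density of the image of $\mathcal N(0,I_d)$ under a map $F_\theta$.

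Stage $t\in\{1,\dots,T\}$ has a deterministic size $N_t$. It uses a scrambled net $\{y_i^t\}_{i\le N_t}$, independent of the history $\mathcal F_{t-1}$, and sets $X_i^t=F_{\theta_t}(\Phi^{-1}(y_i^t))$. The parameter $\theta_t\in\Theta$ is $\mathcal F_{t-1}$-measurable and otherwise arbitrary. If all $\theta_t$ are deterministic, we speak of a *fixed design*. Put

$$
q_t=q(\cdot,\theta_t),\qquad \rho_t=N_tq_t,\qquad \widehat I_t(f)=\sum_{i=1}^{N_t}\frac{f(X_i^t)}{\rho_t(X_i^t)},\qquad \Omega_T=\sum_{t=1}^TN_t,\qquad L_T=1+\log\Omega_T .
$$

A *recycling rule* is a family of measurable real functions $w_1,\dots,w_T$ with $\sum_tw_t=1$ and $w_t\pi\in L^1$. The functions may depend on $\pi$ and on all the pairs $(\theta_t,N_t)$. The rule defines the estimator

$$
\widehat\Pi_T^w(\psi)=\sum_{t=1}^T\widehat I_t(w_t\pi\psi).
$$

The power heuristic is $w_t^{(\beta)}=\rho_t^\beta/\sum_l\rho_l^\beta$, and MAMIS uses $\beta=1$. We study the *linear-cubic rule*

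$$
w_t^{\rm LC}=\frac{s_t}{S_T},\qquad\text{where}\quad s(y)=y+y^3,\quad s_t=s(\rho_t),\quad S_t=\sum_{l\le t}s_l .
$$

Its estimator is denoted by $\widehat\Pi_T^{\rm LC}$. As in [1, 11], MAMIS aims at a parameter $\theta^*=\Pi(h)$ for a known vector function $h$. For this algorithm we take $\Theta$ closed and convex.

> **Algorithm 2.1 (MAMIS with linear-cubic recycling).**
>
> 1. Choose $\theta_1\in\Theta$ and $N_1,\dots,N_T$.
> 2. For $t=1,\dots,T$, generate the $X_i^t$ and let $\theta_{t+1}$ be the projection of $\widehat I_t(\pi h)$ onto $\Theta$.
> 3. Return all the points, with weights
> $$\omega_i^t=\frac{\pi(X_i^t)\,\bigl(1+\rho_t(X_i^t)^2\bigr)}{\sum_{l=1}^T\bigl(\rho_l(X_i^t)+\rho_l(X_i^t)^3\bigr)} .$$

Step 3 needs the same density evaluations as the balance heuristic.

### 2.2. Scrambled nets

Fix a base $b\ge2$. A box of level $\kappa\in\mathbb N_0^d$ is a product of $b$-adic intervals of lengths $b^{-\kappa_j}$. We write $|\kappa|=\sum_j\kappa_j$.

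**Assumption 2.1.** There is an integer $\tau\ge0$ such that every stage applies Owen's nested uniform scramble to a set of $N=b^m$ points, $m\ge0$, with the following properties.

- (a) Every box with $|\kappa|=m-\tau$ contains exactly $b^\tau$ points.
- (b) Every box with $|\kappa|=m+\tau$ contains at most one point.

Part (a) is the $(\tau,m,d)$-net property, and is void if $m<\tau$. Part (b) is used only for lower bounds.

Both parts hold for the first $b^m$ points of a Sobol', Faure or Niederreiter sequence, with $\tau=\sum_j(k_j-1)$, where the $k_j$ are the degrees of the base polynomials. For (a), see [3, Section 8.1]. For (b), Tezuka [18] showed that if $k_j$ divides $\kappa_j$ for every $j$, then each box of level $\kappa$ contains exactly one of the first $b^{|\kappa|}$ points. Rounding each $\kappa_j$ down to a multiple of $k_j$ lowers $|\kappa|$ by at most $\tau$, which gives (b).

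### 2.3. Growth condition

Write $\langle x\rangle=1+|x|$ and $|f|_k(x)=\sum_{|a|\le k}|\partial^af(x)|$.

**Assumption 2.2.** The map $(\theta,x)\mapsto F_\theta(x)$ is measurable, and each $F_\theta$ is a $C^{3d}$ diffeomorphism of $\mathbb R^d$. There is a constant $K$ such that

$$
|F_\theta|_{3d}(x)+|F_\theta^{-1}|_{3d}(x)\le K\langle x\rangle^K\qquad(\theta\in\Theta,\ x\in\mathbb R^d).
$$

This covers Gaussian proposals with bounded means, covariances and inverse covariances. It also covers nonlinear transports such as $(z_1,z_2)\mapsto(z_1+z_2^2,z_2)$.

Both assumptions are in force throughout. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d,b,\tau,K$. The letter $c$ denotes an exponent with the same dependence, which may increase from line to line.

For $x=F_\theta(z)$, Assumption 2.2 gives

$$
\langle x\rangle\lesssim\langle z\rangle^c,\qquad \langle z\rangle\lesssim\langle x\rangle^c,\qquad 
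\langle x\rangle^{-c}\lesssim\frac{q(x,\theta)}{\varphi(z)}=|\det DF_\theta(z)|^{-1}\lesssim\langle x\rangle^c. \tag{2.1}
$$

Hence $q\lesssim1$. Since $3d\ge 2d+1$, we also have $|\log q(\cdot,\theta)|_{2d}\lesssim\langle x\rangle^c$.

Call a positive function $v$ *regular* if $|v|_{2d}\lesssim\langle x\rangle^cv$. All proposals are regular. Products and fixed real powers of regular functions are regular. Positive linear combinations are regular with the same constants, however many terms they have. Thus $s_t$, $S_t$, $1/S_T$ and $w_t^{\rm LC}$ are regular uniformly over all designs. For regular $v$, the Leibniz rule gives

$$
|vf|_k\lesssim\langle x\rangle^c\,v\,|f|_k\qquad(k\le2d). \tag{2.2}
$$

### 2.4. Local variance bounds

A weighted sample serves many test functions, so we judge it by its worst-case error. Let $e_\lambda(x)=e^{\mathrm i\lambda\cdot x}$ and $\Lambda(d\lambda)=(1+|\lambda|^2)^{-3d}d\lambda$. Note that $\int\langle\lambda\rangle^{4d}\Lambda(d\lambda)<\infty$. For a finite signed measure $\nu$, Plancherel's theorem gives

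$$
\|\nu\|_*^2:=\int|\nu(e_\lambda)|^2\,\Lambda(d\lambda)\asymp\sup\bigl\{|\nu(\psi)|^2:\|\psi\|_{H^{3d}(\mathbb R^d)}\le1\bigr\}. \tag{2.3}
$$

In a fixed design, the stages are independent and unbiased. The *risk* of a rule is then

$$
\mathcal R(w):=\mathbb E\|\widehat\Pi^w_T-\Pi\|_*^2=\sum_{t=1}^T\int\operatorname{Var}\widehat I_t(w_t\pi e_\lambda)\,\Lambda(d\lambda). \tag{2.4}
$$

Let $\mathcal R^*(\theta_1,\dots,\theta_T)$ be its infimum over all recycling rules for that design.

**Theorem 2.3.** *Consider one stage of size $N$, with a deterministic parameter, intensity $\rho$ and estimator $\widehat I$. For $f\in C^d\cap L^1$,*

$$
\operatorname{Var}\widehat I(f)\lesssim(1+\log N)^{d-1}\int\langle x\rangle^{c}\,\frac{|f|_d^2}{\rho+\rho^3}\,dx . \tag{2.5}
$$

*For every real $f\in L^1$,*

$$
\int\operatorname{Var}\widehat I(fe_\lambda)\,\Lambda(d\lambda)\gtrsim\int\langle x\rangle^{-c}\,\frac{f^2}{\rho+\rho^3}\,dx . \tag{2.6}
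$$

*Proof.* See Appendix A. ∎

A scrambled net therefore behaves like independent sampling where $\rho<1$, and has cubic precision where $\rho>1$. The lower bound needs no smoothness of $f$. This is what allows a comparison with arbitrary weights.

## 3. Optimality of the linear-cubic rule

We state the main theorem and two consequences, and then prove them in the subsections that follow.

**Theorem 3.1.** *There is an exponent $c_0=c_0(d,b,\tau,K)$ with the following properties.*

*(i) Under any adaptation of the parameters, there is a random variable $Z\ge0$ with $\mathbb EZ\lesssim L_T^d$ such that, almost surely,*

$$
\bigl|\widehat\Pi_T^{\rm LC}(\psi)-\Pi(\psi)\bigr|^2\le Z\int\langle x\rangle^{c_0}\,\frac{|\pi\psi|_{2d}^2}{S_T}\,dx
$$

*simultaneously for all $\psi$ with $\pi\psi\in C^{2d}\cap L^1$.*

*(ii) For every fixed design,*

$$
\mathcal R^*(\theta_1,\dots,\theta_T)\gtrsim\int\langle x\rangle^{-c_0}\,\frac{\pi^2}{S_T}\,dx .
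$$

**Corollary 3.2.** *Let $B,\eta>0$, and suppose that $\pi\in C^{2d}$ satisfies $|\pi|_{2d}\le B\langle x\rangle^B\pi$. There is a constant $C$, depending only on $\pi,B,\eta,d,b,\tau,K$, such that on the event*

$$
\int e^{|x|^\eta}\,\frac{\pi^2}{S_T}\,dx\le B \tag{3.1}
$$

*we have*

$$
\|\widehat\Pi_T^{\rm LC}-\Pi\|_*^2\le C\,L_T^{C}\,Z\,\mathcal R^*(\theta_1,\dots,\theta_T).
$$

*In particular, after enlarging $C$, every fixed design satisfying (3.1) has*

$$
\mathcal R(w^{\rm LC})\le C\,L_T^{C}\,\inf_w\mathcal R(w).
$$

Condition (3.1) holds as soon as one proposal satisfies $\int e^{|x|^\eta}\pi^2/q_t\le B$. This is a mild strengthening of finite variance for one stage. All other stages may have infinite variance when used alone.

To obtain rates, fix $r\in[1/2,3/2]$, $B>0$, and $\psi$ with $\pi\psi\in C^{2d}\cap L^1$. Call $\theta$ *good* if

$$
\int\langle x\rangle^{c_0}\,|\pi\psi|_{2d}^2\,q(x,\theta)^{-2r}\,dx\le B .
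$$

**Corollary 3.3.** *(a) Let $W$ be the sum of $N_t^{2r}$ over the stages with good parameters. Under any adaptation,*

$$
\mathbb E\Bigl[W\,\bigl|\widehat\Pi_T^{\rm LC}(\psi)-\Pi(\psi)\bigr|^2\Bigr]\lesssim B\,L_T^d .
$$

*(b) In Algorithm 2.1, suppose that $\pi h\in L^1$, that $\theta^*\in\Theta$, and that all parameters in $\Theta$ near $\theta^*$ are good. Let $N_t=N\to\infty$. Then, uniformly in $T\ge2$ and $\theta_1\in\Theta$,*

$$
\widehat\Pi_T^{\rm LC}(\psi)-\Pi(\psi)=O_P\bigl(T^{-1/2}N^{-r}(\log NT)^{d/2}\bigr).
$$

*If these parameters are also good for $\psi=1$, the same rate holds for $\widehat\Pi_T^{\rm LC}(\psi)/\widehat\Pi_T^{\rm LC}(1)$. Both conclusions remain valid when the update uses $\widehat I_t(\pi h)/\widehat I_t(\pi)$.*

**Remark 3.4.** Stages that are not good enter the bound in (a) only through $L_T$. The algorithm does not need to identify them or to know $r$. If a fixed positive fraction of $T$ equal stages is always good, as with a defensive proposal, then (a) gives the rate in (b) as an RMSE bound for $\widehat\Pi_T^{\rm LC}(\psi)$.

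### 3.1. The lower bound

*Proof of Theorem 3.1(ii).* By (2.4) and (2.6), every rule satisfies

$$
\mathcal R(w)\gtrsim\int\langle x\rangle^{-c}\,\pi^2\sum_{t=1}^T\frac{w_t^2}{s_t}\,dx . \tag{3.2}
$$

The Cauchy–Schwarz inequality gives $1=(\sum_tw_t)^2\le S_T\sum_tw_t^2/s_t$, and the claim follows. ∎

The last step is the argument of Veach and Guibas [19], with $s_t$ in place of $\rho_t$. Equality holds exactly when $w=w^{\rm LC}$.

### 3.2. A localized martingale

Under adaptation, $w_t^{\rm LC}$ depends on later parameters, and hence on the points of stage $t$ itself. We cannot apply (2.5) to $w_t^{\rm LC}\pi\psi$. The numerator $s_t$, however, is predictable. Define

$$
M_t(v)=\sum_{l\le t}\Bigl(\widehat I_l(s_lv)-\int s_lv\Bigr).
$$

For bounded deterministic $v$ this is a martingale. The error satisfies the pathwise identity

$$
\widehat\Pi_T^{\rm LC}(\psi)-\Pi(\psi)=M_T(\pi\psi/S_T). \tag{3.3}
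$$

We will expand the random function $\pi\psi/S_T$ in deterministic functions of small support.

By regularity, there is an exponent $\gamma\ge0$ with $|\nabla\log s_t|\lesssim\langle x\rangle^\gamma$. Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\chi\ge0$ and $\sum_{\ell\in\mathbb Z^d}\chi(x-\ell)^2=1$. Then $\chi(0)=1$. For $\alpha=(\ell,j)\in\mathbb Z^d\times\mathbb Z^d$, set

$$
\chi_\alpha(x)=\chi(x-\ell)\,\chi(\langle\ell\rangle^\gamma x-j).
$$

Discard the functions that vanish identically. This leaves $O(\langle\ell\rangle^{\gamma d})$ functions for each $\ell$. Pick a point $x_\alpha$ in each support. Every $x$ lies in at most $4^d$ supports, and

$$
\sum_\alpha\chi_\alpha^2=1,\qquad|\chi_\alpha|_{2d}\lesssim\langle x_\alpha\rangle^c,\qquad\sum_\alpha\langle x_\alpha\rangle^{-(\gamma+1)d-1}<\infty. \tag{3.4}
$$

The support of $\chi_\alpha$ has diameter $O(\langle x_\alpha\rangle^{-\gamma})$. On it, uniformly in $t$,

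$$
\langle x\rangle\asymp\langle x_\alpha\rangle,\qquad s_t(x)\asymp s_t(x_\alpha),\qquad S_t(x)\asymp S_t(x_\alpha). \tag{3.5}
$$

**Lemma 3.5.** *There is an exponent $c_1$ such that, for all $\alpha$ and all $n\in\mathbb Z^d$,*

$$
\mathbb E\,\frac{|M_T(\chi_\alpha e_n)|^2}{S_T(x_\alpha)}\lesssim L_T^d\,\langle x_\alpha\rangle^{c_1}\langle n\rangle^{2d}.
$$

*Proof.* We use a normalization familiar from stochastic regression [10]. Write $M_t=M_t(\chi_\alpha e_n)$. Apply (2.5) to $s_t\chi_\alpha e_n$, conditionally on $\mathcal F_{t-1}$. With (2.2), (3.4) and (3.5), this gives

$$
\mathbb E\bigl[|M_t-M_{t-1}|^2\mid\mathcal F_{t-1}\bigr]\le A\,s_t(x_\alpha)
$$

for a deterministic $A\lesssim L_T^{d-1}\langle x_\alpha\rangle^c\langle n\rangle^{2d}$. Since $S_t(x_\alpha)$ is predictable and increasing,

$$
\mathbb E\frac{|M_t|^2}{S_t(x_\alpha)}\le\mathbb E\frac{|M_{t-1}|^2}{S_{t-1}(x_\alpha)}+A\,\mathbb E\frac{s_t(x_\alpha)}{S_t(x_\alpha)},
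$$

where the first term on the right is absent for $t=1$. Moreover,

$$
\sum_{t=1}^T\frac{s_t(x_\alpha)}{S_t(x_\alpha)}\le1+\log\frac{S_T(x_\alpha)}{s_1(x_\alpha)}\lesssim L_T\langle x_\alpha\rangle^c,
$$

because $S_T\lesssim\Omega_T^3$, $s_1\ge q_1$ and $|\log q_1|\lesssim\langle x\rangle^c$. Summing over $t$ proves the lemma. ∎

### 3.3. The upper bound

*Proof of Theorem 3.1(i).* Let $c_2=c_1+(\gamma+1)d+1$ and

$$
Z_0=\sum_{\alpha}\sum_{n\in\mathbb Z^d}\langle x_\alpha\rangle^{-c_2}\langle n\rangle^{-4d}\,\frac{|M_T(\chi_\alpha e_n)|^2}{S_T(x_\alpha)} .
$$

Lemma 3.5 and (3.4) give $\mathbb EZ_0\lesssim L_T^d$.

Now fix a realization, and put $f=\pi\psi$ and $v=f/S_T$. The support of $\chi_\alpha$ lies in a cube of side $2$, and so inside one period cell of the functions $e_n$. On that cell, expand $\chi_\alpha v=\sum_nv_{\alpha n}e_n$. By Parseval's identity, (2.2), (3.4) and (3.5),

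$$
\sum_n\langle n\rangle^{4d}|v_{\alpha n}|^2\lesssim\int|\chi_\alpha v|_{2d}^2\,dx\lesssim\frac1{S_T(x_\alpha)}\int_{\operatorname{supp}\chi_\alpha}\langle x\rangle^c\,\frac{|f|_{2d}^2}{S_T}\,dx . \tag{3.6}
$$

In particular, the series converges uniformly.

The functional $M_T$ is a finite combination of point evaluations minus integration against $S_T$. Since $S_Tv=f\in L^1$, dominated convergence gives

$$
M_T(v)=\sum_\alpha M_T(\chi_\alpha^2v)=\sum_\alpha\sum_nv_{\alpha n}\,M_T(\chi_\alpha e_n).
$$

The Cauchy–Schwarz inequality, (3.6) and the bounded overlap of the supports now yield

$$
|M_T(v)|^2\le Z_0\sum_\alpha\langle x_\alpha\rangle^{c_2}S_T(x_\alpha)\sum_n\langle n\rangle^{4d}|v_{\alpha n}|^2\lesssim Z_0\int\langle x\rangle^{c}\,\frac{|f|_{2d}^2}{S_T}\,dx .
$$

By (3.3), we may take $Z$ to be a constant multiple of $Z_0$. Let $c_0$ be the larger of this exponent and the one in (3.2). ∎

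### 3.4. Proofs of the corollaries

*Proof of Corollary 3.2.* Here constants may also depend on $\pi,B,\eta$. Apply Theorem 3.1(i) to $\psi=e_\lambda$, use $|\pi e_\lambda|_{2d}\lesssim\langle\lambda\rangle^{2d}\langle x\rangle^B\pi$, and integrate against $\Lambda$. This gives

$$
\|\widehat\Pi_T^{\rm LC}-\Pi\|_*^2\lesssim Z\int\langle x\rangle^{c_0+2B}\,\frac{\pi^2}{S_T}\,dx .
$$

Let $J=\int\langle x\rangle^{-c_0}\pi^2/S_T$. Since $S_T\lesssim\Omega_T^3$, we have $J\gtrsim\Omega_T^{-3}$. Put $R=(8L_T)^{1/\eta}$. The ball $|x|\le R$ contributes at most $(1+R)^{2c_0+2B}J$ to the integral above. By (3.1), its complement contributes $O(e^{-R^\eta/2})=O(\Omega_T^{-4})=O(J)$. Finally, $J\lesssim\mathcal R^*(\theta_1,\dots,\theta_T)$ by Theorem 3.1(ii). For a fixed design, take expectations. ∎

*Proof of Corollary 3.3.* (a) We have $s(y)\ge y^{2r}$. When $W>0$, convexity of $y\mapsto1/y$ gives

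$$
\frac1{S_T}\le\Bigl(\sum_{t\text{ good}}N_t^{2r}q_t^{2r}\Bigr)^{-1}\le\frac1{W^2}\sum_{t\text{ good}}N_t^{2r}q_t^{-2r}.
$$

Theorem 3.1(i) then gives $W|\widehat\Pi_T^{\rm LC}(\psi)-\Pi(\psi)|^2\le BZ$.

(b) Given $f\in L^1$ and $\epsilon>0$, choose $f_\epsilon\in C_c^\infty$ with $\|f-f_\epsilon\|_1\le\epsilon$. On compact sets the proposals are bounded below, uniformly in $\theta$. Hence (2.5) gives

$$
\mathbb E\Bigl|\widehat I_t(f)-\int f\Bigr|\le2\epsilon+o(1)
$$

as $N\to\infty$, uniformly in $t$ and $\theta_1$.

Apply this to $\pi$ and to the components of $\pi h$. For either update, $\sup_{t\ge2}\mathbb P(\theta_t\text{ is not good})\to0$. By Markov's inequality, $W\ge(T-1)N^{2r}/2$ with probability tending to one. The rate follows from (a). For the ratio, apply the result to both $\psi$ and $1$, and note that the rate tends to zero. ∎

## 4. Convergence rates of the power heuristics

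In this section, the design is fixed, the target is Gaussian, and the proposals are Gaussians generated by affine maps. Constants may depend on these Gaussians and on $\beta$.

The functions $\pi$, $w_t^{(\beta)}$ and $w_t^{\rm LC}$ are regular. For these rules, (2.2), (2.4) and Theorem 2.3 give

$$
\int\langle x\rangle^{-c}\,\pi^2\sum_t\frac{w_t^2}{s_t}\,dx\ \lesssim\ \mathcal R(w)\ \lesssim\ L_T^{d-1}\int\langle x\rangle^{c}\,\pi^2\sum_t\frac{w_t^2}{s_t}\,dx . \tag{4.1}
$$

Let $\Sigma_0$ and $\Sigma_t$ be the covariances of $\pi$ and $q_t$. Define $p(v)=v^\top\Sigma_0^{-1}v$, $a_t(v)=v^\top\Sigma_t^{-1}v$ and $a=\min_{1\le t\le T}a_t$. Put

$$
r_*=\min_{|v|=1}\frac{p(v)}{a(v)},\qquad r_\beta=\min_{1\le t\le T}\ \min_{|v|=1}\left\{\Bigl(1-\frac{a(v)}{a_t(v)}\Bigr)\beta+\frac{a(v)}{a_t(v)}\cdot\frac{p(v)}{a(v)}\right\}. \tag{4.2}
$$

**Theorem 4.1.** *Fix $T$ and the proposals, and let $N_t=N\to\infty$. Suppose that $r_*>1/2$ and $\beta\ge1/2$. Then*

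$$
\mathcal R(w^{(\beta)})^{1/2}=N^{-\min(3/2,\,r_\beta)+o(1)},
$$

*while both $\mathcal R(w^{\rm LC})^{1/2}$ and $\inf_w\mathcal R(w)^{1/2}$ equal $N^{-\min(3/2,\,r_*)+o(1)}$.*

*Proof.* We first evaluate a general integral. Let $U$ and $V$ be locally Lipschitz, homogeneous of degree two, and positive away from the origin. Suppose that

$$
f=e^{-U/2+O(\langle x\rangle)},\qquad q=e^{-V/2+O(\langle x\rangle)},\qquad r_0=\min_{|v|=1}U(v)/V(v)>1/2 .
$$

We claim that, for every real $k$,

$$
\int\langle x\rangle^k\,\frac{f^2}{s(Nq)}\,dx=N^{-2\min(3/2,\,r_0)+o(1)}. \tag{4.3}
$$

For the upper bound, take $r\in[1/2,3/2]$ with $r<r_0$. Then $s(Nq)\ge(Nq)^{2r}$, and $e^{-U+rV+O(\langle x\rangle)}$ is integrable.

For the lower bound, the unit ball about the origin contributes at least a constant times $N^{-3}$. Next, let $v$ attain $r_0$. On the unit ball about $(2\log N/V(v))^{1/2}v$, we have $Nq=N^{o(1)}$ and $f^2=N^{-2r_0+o(1)}$. This proves (4.3).

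For the power heuristic, apply (4.3) to each term of (4.1), with

$$
f=w_t^{(\beta)}\pi,\qquad q=q_t,\qquad U=p+\beta(a_t-a),\qquad V=a_t .
$$

The ratio $U/V$ is the convex combination in (4.2), and it exceeds $1/2$.

For the remaining claims, note that $S_T\asymp s(N\max_tq_t)$ for fixed $T$. Apply (4.3) with $f=\pi$, $q=\max_tq_t$, $U=p$ and $V=a$, and use (4.1) and Theorem 3.1(ii). ∎

**Corollary 4.2.** *A power heuristic with $\beta\ge1/2$ attains the optimal exponent in every problem covered by Theorem 4.1 if and only if $\beta\ge3/2$. For $\beta<3/2$, its exponent can be arbitrarily close to $\beta$ even though one stage alone has exponent $3/2$.*

*Proof.* If $\beta\ge3/2$, every convex combination in (4.2) is at least $\min(3/2,r_*)$. For the converse, take $\Sigma_0=I$, $\Sigma_1=\sigma^2I$ and $\Sigma_2=2I$, with $\sigma$ small. Then $r_*=2$ and $r_\beta=\beta+(1-\beta/2)\sigma^2$. The second stage alone has exponent $3/2$. ∎

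When the number of stages may grow, no power is satisfactory.

**Theorem 4.3.** *Let $\pi=\mathcal N(0,I)$ and $\bar q=\mathcal N(0,4I)$. For each $\beta\ge0$, there are $\delta>0$ and fixed designs with proposals in $\{\pi,\bar q\}$ and $\Omega_T\to\infty$ such that*

$$
\mathcal R(w^{(\beta)})\ge\Omega_T^{\delta}\,\mathcal R(w^{\rm LC}).
$$

*Proof.* Suppose first that $\beta\ne3$. Use $\bar q$ throughout, with one stage of size $N$ and $J=\lceil N^\beta\rceil$ stages of size one. The large stage has weight of order $1$, and each other stage has weight of order $N^{-\beta}$. Restricting the lower bound in (4.1) to the unit ball gives

$$
\mathcal R(w^{(\beta)})\gtrsim N^{-3}+N^{-\beta}.
$$

On the other hand, $S_T\ge(N^3+J)\bar q^3$, and $\langle x\rangle^c\pi^2/\bar q^3$ is integrable. Hence $\mathcal R(w^{\rm LC})\lesssim L_T^{d-1}/(N^3+N^\beta)$. The ratio of the risks is at least $N^{|\beta-3|+o(1)}$, while $\Omega_T\asymp N^{\max(1,\beta)}$.

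For $\beta=3$, use only stages of size one: $J$ with proposal $\pi$, and one with proposal $\bar q$. Since $S_T\ge J\pi$, we have $\mathcal R(w^{\rm LC})\le J^{-1+o(1)}$. Consider the shell

$$
\tfrac89\log J\le|x|^2\le\tfrac89\log J+1 .
$$

There $J\pi^3\le8^d\bar q^3$, so the stage with proposal $\bar q$ has weight at least $1/(1+8^d)$. Also $\pi^2/s(\bar q)\asymp e^{-7|x|^2/8}\asymp J^{-7/9}$ on the shell, whose volume is $J^{o(1)}$. By (4.1), $\mathcal R(w^{(3)})\ge J^{-7/9+o(1)}$. ∎

The two cases explain the two terms of the rule. The cubic term is needed when stage sizes differ. The linear term is needed where many stages sample sparsely.

## 5. Examples

The following rates are derived analytically.

### 5.1. MAMIS with a narrow initial proposal

Let $d=1$, $\tau=0$, $\pi=\mathcal N(0,1)$ and $\psi=1$. Take $q(\cdot,\theta)=\mathcal N(0,\theta)$ on $\Theta=[\sigma^2,2]$, with $\theta_1=\sigma^2<1$ and $h(x)=3x^2$. The algorithm thus learns an inflated variance and caps it at $2$.

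Each $\widehat I_t(\pi h)$ is at least a lower Riemann sum of a continuous nonnegative function on $(0,1)$ with integral $3$. For $\theta_t\in\{\sigma^2,2\}$ and large $N_t=N$, this sum exceeds $2$. Then $\theta_t=2$ for all $t\ge2$, and the run is a fixed design.

For fixed $T\ge2$, the balance heuristic has

$$
\mathrm{RMSE}=N^{-1-\sigma^2/2+o(1)} .
$$

The upper bound follows from (2.5) and (4.3). For the lower bound, note that the first stage averages

$$
G(y)=\frac{\pi}{q_1+(T-1)q_2}\bigl(\sigma\Phi^{-1}(y)\bigr)
$$

over independent uniform points, one in each of $N$ equal intervals. The function $G$ is regularly varying at $0$ with index $\sigma^2/2$. For uniform $Y$, we therefore have $G(Y/N)/G(1/N)\to Y^{\sigma^2/2}$. The limit is not constant, so the leftmost point alone contributes variance $\gtrsim N^{-2}G(1/N)^2=N^{-2-\sigma^2+o(1)}$.

On the same points, (2.5) shows that the linear-cubic rule has RMSE $O(T^{-1/2}N^{-3/2})$. Discarding the first stage also gives this rate. Recycling it with the balance heuristic lowers the order of convergence.

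### 5.2. Complementary proposals

Discarding stages is not enough in general. Let $d=2$ and $\pi=\mathcal N(0,I)$, and take three proposals with covariances $\operatorname{diag}(1,3)$, $\operatorname{diag}(3,1)$ and $I$. On the unit circle, $\max a=2/3$ and $a_t\le a_3=1$. Hence $r_*=3/2$ and $r_1=4/3$.

Each stage alone has exponent $1$. By (2.4), no rule with constant weights does better. Theorem 4.1 gives the following comparison.

| Recycling rule | $\mathcal R(w)^{1/2}$ |
|---|---|
| Best constant weights, including any selection of stages | $N^{-1+o(1)}$ |
| Balance heuristic | $N^{-4/3+o(1)}$ |
| Linear-cubic rule | $N^{-3/2+o(1)}$ |

### 5.3. Mixtures of Gaussians

Let $\pi$ be a finite Gaussian mixture with component covariances $C_i$, and let $\psi$ be a polynomial. Suppose that $\Sigma-\frac32C_i$ is positive definite for every $i$. A Gaussian proposal with covariance $\Sigma$ is then good for $r=3/2$ and some $B$, and so are all nearby Gaussian proposals.

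In the five-component example of [1, Section 5.1.2], the component covariances have eigenvalues below $0.002$, while the covariance of the target has eigenvalues above $1/2$. Match first and second moments over a compact convex set of nondegenerate parameters containing $\theta^*$. Corollary 3.3(b) then gives the error $O_P(T^{-1/2}N^{-3/2}\log NT)$ from every starting value, with or without self-normalization.

## 6. Conclusions

The local precision of a scrambled net with intensity $\rho$ is essentially $\rho+\rho^3$. Sharing the integrand in proportion to this quantity is optimal among recycling rules up to logarithmic factors. The error bound persists under arbitrary adaptation, and the rule needs no additional density evaluations. The balance heuristic and all other power heuristics can lose a power of the sample size.

The results have limits. The constants and logarithmic powers depend on the dimension and have not been optimized, and we have not tested the rule numerically. Assumption 2.2 excludes Student's $t$ proposals. As in [19], the comparison is among weight functions, so it excludes quadrature weights fitted to the realized point set. The corresponding rule for higher-order scrambled nets remains to be found.

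## Appendix A. Proof of Theorem 2.3

Write $F=F_\theta$, $q=q(\cdot,\theta)$ and $N=b^m$. Put $g=(f/q)\circ F$ and $G=g\circ\Phi^{-1}$, so that $\widehat I(f)=N^{-1}\sum_iG(y_i)$.

Let $E_k^j$ average coordinate $j$ over the $b$-adic intervals of length $b^{-k}$. These operators are commuting orthogonal projections on $L^2([0,1)^d)$. For $\emptyset\ne u\subseteq1{:}d$ and $\kappa\in\mathbb N_0^u$, define

$$
\sigma_{u,\kappa}^2=\Bigl\|\prod_{j\in u}(E^j_{\kappa_j+1}-E^j_{\kappa_j})\prod_{j\notin u}E_0^j\,G\Bigr\|_2^2,\qquad R_{u,\kappa}=\prod_{j\in u}(\mathrm{Id}-E^j_{\kappa_j}).
$$

Orthogonality gives

$$
\sum_{\kappa'\ge\kappa}\sigma^2_{u,\kappa'}\le\|R_{u,\kappa}G\|_2^2,\qquad\text{with equality if }u=1{:}d. \tag{A.1}
$$

We use Owen's variance formula [13]. For $G\in L^2$,

$$
\operatorname{Var}\widehat I(f)=\frac1N\sum_{u\ne\emptyset}\sum_\kappa\Gamma_{u,\kappa}\,\sigma^2_{u,\kappa},\qquad
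\Gamma_{u,\kappa}=\frac1N\sum_{i,i'}\prod_{j\in u}\frac{b\,D^j_{\kappa_j+1}(i,i')-D^j_{\kappa_j}(i,i')}{b-1}\ge0 . \tag{A.2}
$$

Here $D_k^j(i,i')$ is $1$ if points $i$ and $i'$ share their first $k$ digits in coordinate $j$, and is $0$ otherwise. For a $(\tau,m,d)$-net, Owen [15] proved that

$$
\Gamma_{u,\kappa}\le b^\tau\Bigl(\frac{b+1}{b-1}\Bigr)^{|u|},\qquad\Gamma_{u,\kappa}=0\ \text{ if }\ |u|+|\kappa|\le m-\tau . \tag{A.3}
$$

This also holds for $m<\tau$, because $\Gamma_{u,\kappa}\le N$. Complex functions are handled through their real and imaginary parts.

Finally, set

$$
P_{u,\kappa}(z)=\prod_{j\in u}\min\bigl\{1,(b^{\kappa_j}\varphi(z_j))^{-2}\bigr\},
$$

and note that

$$
\frac\varphi N\min\{1,(N\varphi)^{-2}\}\asymp\frac{\varphi^2}{s(N\varphi)} . \tag{A.4}
$$

We need two lemmas. Below, $\partial^u$ differentiates once in each coordinate in $u$.

**Lemma A.1.** *If $g\in C^d$ and $\partial^{u'}g\in L^2(\varphi)$ for all $u'\subseteq1{:}d$, then*

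$$
\|R_{u,\kappa}G\|_2^2\le16^{|u|}\int|\partial^ug|^2\,P_{u,\kappa}\,\varphi\,dz .
$$

*Proof.* First let $d=1$, and let $J$ be a $b$-adic interval of length $b^{-k}$ with midpoint $y_J$. Hardy's inequality states that $\int_0^\ell|H|^2\le4\int_0^\ell y^2|H'|^2$ when $H(\ell)=0$. Applied to both halves of $J$, it gives

$$
\int_J|G-E_kG|^2\le\int_J|G-G(y_J)|^2\le4\int_J\operatorname{dist}(y,\partial J)^2\,|G'(y)|^2\,dy .
$$

For $y=\Phi(z)$, we have $G'(y)=g'(z)/\varphi(z)$ and

$$
\operatorname{dist}(y,\partial J)\le\min\{b^{-k},y,1-y\}\le\min\{b^{-k},2\varphi(z)\}.
$$

Summing over $J$ proves the case $d=1$. In general, apply this bound successively in each coordinate of $u$. Weak differentiation in one coordinate commutes with averaging in the others. ∎

**Lemma A.2.** *Let $M=m+\tau$. The average of $P_{1:d,\kappa}(z)$ over all $\kappa\in\mathbb N_0^d$ with $|\kappa|=M$ is $\gtrsim\langle z\rangle^{-2d}\min\{1,(N\varphi(z))^{-2}\}$.*

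*Proof.* Let $k_j=\lceil\log_b(1/\varphi(z_j))\rceil$, so that $|k|\lesssim\langle z\rangle^2$. If $\kappa\ge k$, then $P_{1:d,\kappa}(z)=(b^M\varphi(z))^{-2}$. If $\kappa\le k$, then $P_{1:d,\kappa}(z)\ge b^{-2d}$. In both cases $P_{1:d,\kappa}(z)\gtrsim\min\{1,(N\varphi(z))^{-2}\}$.

There are at most $(M+1)^{d-1}$ levels with $|\kappa|=M$, and at least one of them falls into one of these two cases. If $|k|>M/2$, then $(M+1)^{d-1}\lesssim\langle z\rangle^{2d}$, so one level suffices. If $|k|\le M/2$, the number of levels with $\kappa\ge k$ is $\binom{M-|k|+d-1}{d-1}\gtrsim(M+1)^{d-1}$. ∎

*Proof of (2.5).* Assume that the right side is finite. Let $x=F(z)$. The chain rule, (2.1), and (2.2) applied to $1/q$ give

$$
\varphi(z)\,|\partial^ug(z)|\lesssim\langle x\rangle^c\,|f|_d(x).
$$

By (2.1), the Jacobian of $F$ and the ratio $s(N\varphi(z))/s(\rho(x))$ both lie between constant multiples of $\langle x\rangle^{-c}$ and $\langle x\rangle^c$. Hence

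$$
\sum_{u\subseteq1:d}\int\frac{\varphi^2|\partial^ug|^2}{s(N\varphi)}\,dz\lesssim\int\langle x\rangle^c\,\frac{|f|_d^2}{s(\rho)}\,dx . \tag{A.5}
$$

Since $s(N\varphi)\le2N^3\varphi$, every $\partial^ug$ lies in $L^2(\varphi)$. Thus (A.2) and Lemma A.1 apply.

Let $m_u=\max\{0,\,m-\tau-|u|+1\}$. By (A.3), every $\kappa'$ with $\Gamma_{u,\kappa'}\ne0$ dominates some $\kappa$ with $|\kappa|=m_u$. There are at most $(m+1)^{d-1}$ such $\kappa$. For each of them, $b^{m_u}\gtrsim N$ and $\prod_{j\in u}\varphi(z_j)\ge\varphi(z)$ imply

$$
P_{u,\kappa}\lesssim\min\{1,(N\varphi)^{-2}\}.
$$

By (A.1)–(A.4) and Lemma A.1,

$$
\operatorname{Var}\widehat I(f)\lesssim\frac1N\sum_{u\ne\emptyset}\sum_{|\kappa|=m_u}\|R_{u,\kappa}G\|_2^2\lesssim(m+1)^{d-1}\sum_{u\ne\emptyset}\int\frac{\varphi^2|\partial^ug|^2}{s(N\varphi)}\,dz .
$$

Now apply (A.5). ∎

*Proof of (2.6).* Let $M=m+\tau$. By Assumption 2.1(b), no two points share their first $M$ digits in any coordinate. Given these digits, the scrambled points are independent and uniform on cubes of side $b^{-M}$. Every such cube occurs with positive probability. If $G\notin L^2$, each variance in (2.6) is therefore infinite. So assume that $G\in L^2$.

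Fix $\kappa\in\mathbb N_0^d$ with $|\kappa|=M$. For $\kappa'\ge\kappa$, Assumption 2.1(b) leaves only the terms $i=i'$ in (A.2), so $\Gamma_{1:d,\kappa'}=1$. By (A.1),

$$
\operatorname{Var}\widehat I(f)\ge N^{-1}\|R_{1:d,\kappa}G\|_2^2 .
$$

Let $\xi\sim\mathcal N(0,I_d)$. Given $\xi$, let $\Phi(\xi')$ be uniform on the box of level $\kappa$ that contains $\Phi(\xi)$. Let $\xi^u$ take its coordinates in $u$ from $\xi'$ and its other coordinates from $\xi$. Expanding the square gives

$$
\mathbb E\Bigl|\sum_{u\subseteq1:d}(-1)^{|u|}g(\xi^u)\Bigr|^2=2^d\sum_{u\subseteq1:d}(-1)^{|u|}\Bigl\|\prod_{j\in u}E^j_{\kappa_j}G\Bigr\|_2^2=2^d\,\|R_{1:d,\kappa}G\|_2^2 .
$$

Apply the last two displays to $fe_\lambda$ and integrate over $\lambda$. We obtain

$$
\int\operatorname{Var}\widehat I(fe_\lambda)\,\Lambda(d\lambda)\ge\frac{\mathbb E\|\nu\|_*^2}{2^dN},\qquad\nu=\sum_{u\subseteq1:d}(-1)^{|u|}g(\xi^u)\,\delta_{F(\xi^u)} . \tag{A.6}
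$$

We bound $\|\nu\|_*$ from below with a test function that isolates one atom. With $\chi$ as in Section 3.2, define $\psi$ by

$$
\psi(F(z))=\chi(z-\xi)\prod_{j=1}^d\tanh(z_j-\xi_j').
$$

It vanishes at $F(\xi^u)$ for $u\ne\emptyset$. Assumption 2.2 gives $\|\psi\|_{H^{3d}}\lesssim\langle\xi\rangle^c$. By (2.3),

$$
\|\nu\|_*^2\gtrsim\langle\xi\rangle^{-c}\,g(\xi)^2\prod_{j=1}^d\tanh^2(\xi_j-\xi_j'). \tag{A.7}
$$

Given $\xi=z$, the $\xi_j'$ are independent, with densities at most $b^{\kappa_j}\varphi$. Put

$$
\delta_j=\min\bigl\{\langle z\rangle^{-1},\,(4e\,b^{\kappa_j}\varphi(z_j))^{-1}\bigr\}.
$$

Within distance $\delta_j$ of $z_j$ we have $\varphi\le e\,\varphi(z_j)$. Thus $|\xi'_j-z_j|>\delta_j$ with conditional probability at least $1/2$. Since $\delta_j\le1$,

$$
\mathbb E\Bigl[\prod_{j=1}^d\tanh^2(\xi_j-\xi'_j)\Bigm|\xi=z\Bigr]\gtrsim\prod_{j=1}^d\delta_j^2\gtrsim\langle z\rangle^{-2d}P_{1:d,\kappa}(z).
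$$

Insert this into (A.6) and (A.7), and average over $\kappa$. Lemma A.2 and (A.4) give

$$
\int\operatorname{Var}\widehat I(fe_\lambda)\,\Lambda(d\lambda)\gtrsim\int\langle z\rangle^{-c}\,\frac{\varphi^2g^2}{s(N\varphi)}\,dz .
$$

The substitution $x=F(z)$ and (2.1) turn this into (2.6). ∎
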